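\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Eg}{\mathcal{E}_g}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tr}{^{\intercal}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Kalman-Bucy filtering under uncertainty: an exact solution and the nonexistence of finite-dimensional filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
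\maketitle

\textbf{Abstract}. We ask whether the minimum mean square estimator (MMSE) of a linear system under a convex $g$-expectation can be computed by a finite-dimensional recursion. Consider first a scalar system with drift coefficient $B$ and observation coefficient $H>0$, in which the signal and the observation carry unknown adapted drifts bounded by $\mu_1$ and $\mu_2$, not both zero. We prove that a piecewise smooth finite-dimensional recursion exists if and only if $H\mu_1+B\mu_2=0$ and the initial state has a particular non-Gaussian law. In that case the MMSE is the classical steady-state Kalman-Bucy filter, and the worst-case prior and the minimal risk are explicit. Under the same balance condition this filter is optimal up to an exponentially small error for other initial laws, including point masses. For uncertainty in the signal alone we allow any dimension and any nonlinear convex Lipschitz generator. If $H$ is injective, no finite-dimensional recursion with Lipschitz coefficients produces the MMSE, even at a single time.

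\textbf{Key words}. Kalman-Bucy filtering; drift uncertainty; $g$-expectation; worst-case prior; finite-dimensional filter; time reversal

\textbf{AMS subject classifications.} 93E11, 60G35, 62C20, 60H10

\section{Introduction}

The Kalman-Bucy filter is useful because it compresses the whole observed path into finitely many numbers, which are updated recursively. In the classical model the signal $x$ and the observation $m$ satisfy
\begin{equation}\label{model}
dx_t=Bx_t\,dt+dw_t,\qquad dm_t=Hx_t\,dt+dv_t,\qquad m_0=0,
\end{equation}
where $w$ and $v$ are independent Brownian motions with covariance matrices $Q$ and the identity. If $x_0$ is Gaussian, the conditional mean of $x_t$ given $\cZ_t=\sigma\{m_s:s\le t\}$ solves
\begin{equation}\label{KB}
d\bar x_t=B\bar x_t\,dt+P_tH\tr(dm_t-H\bar x_t\,dt),\qquad
\dot P_t=BP_t+P_tB\tr-P_tH\tr HP_t+Q .
\end{equation}

Under the drift uncertainty of Chen and Epstein \cite{CE}, the noises $w$ and $v$ have unknown bounded adapted drifts $\theta_1$ and $\theta_2$. The MMSE $\hat x_T$ is then the $\cZ_T$-measurable minimizer of $\Eg(|x_T-\zeta|^2)$, where $\Eg$ is a $g$-expectation. Ji, Kong and Sun \cite{JKS1,JKS2} introduced this problem for sublinear $g$, and Ji, Kong, Sun and Zhang \cite{JKSZ} treated convex $g$ with uncertainty in both equations. They proved that $\hat x_T$ is the conditional mean under a worst-case prior $\theta^*$, and wrote down the filtering equation under that prior. This equation is not closed, since it contains conditional expectations of $\theta^*$ and $x\theta_2^*$. Moreover $\theta^*$ is obtained by compactness, separately for each horizon, and its calculation is left open in \cite[Remark 3.9]{JKSZ}. For a time-integrated loss, Zhang and Xiong \cite{ZX} characterized the worst-case prior implicitly, by a forward-backward system of conditional mean-field type.

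Other descriptions of uncertainty are known to give filters of Kalman type. Examples are relative entropy balls (Levy and Nikoukhah \cite{LN}) and restricted adapted Wasserstein balls (Acciaio, Hou and Kolleck \cite{AHK}), for which the least favourable law is Gaussian. For deterministic bounded perturbations in regression, on the other hand, Sacks and Strawderman \cite{SS} showed that minimax linear estimators can be improved. For the problem of \cite{JKS1,JKS2,JKSZ} we know of no nontrivial case that has been solved explicitly, and of no result on whether a closed recursion like \eqref{KB}, linear or not, exists.

This paper addresses both questions. Take the scalar model with $H>0$ and $|\theta_i|\le\mu_i$, where $(\mu_1,\mu_2)\ne(0,0)$. We call the uncertainty \emph{balanced} if
\begin{equation}\label{balance}
H\mu_1+B\mu_2=0 .
\end{equation}
Then a displacement of the signal by $\mu_2/H$ can be both sustained by the largest signal drift and hidden by the largest observation drift. Let $P$ be the positive equilibrium of the Riccati equation and let $q(y)$ be the probability density proportional to $\exp\{-(|y|-\mu_2/H)^2/2P\}$. We prove the following.

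\begin{itemize}
\item If \eqref{balance} holds and $x_0$ has density $q$ up to a shift, the steady-state Kalman-Bucy filter $\bar x$ is the MMSE at every time, however large the uncertainty. A worst-case prior for all horizons is $\theta_t=(\mu_1,-\mu_2)\sgn(x_t-\bar x_t)$. For other initial laws, $\bar x$ is optimal up to an exponentially small error (Theorem \ref{exact}).
\item This is the only case in which the MMSE is generated by a piecewise smooth recursion, of any finite dimension (Theorem \ref{classify}). In particular no such recursion exists when $x_0$ is constant, as it is in \cite{JKS1,JKS2,JKSZ}.
\item If only the signal is uncertain, the negative answer holds in every dimension, for every nonlinear convex Lipschitz $g$, at every single horizon, and for recursions that are merely Lipschitz. Here we assume that $H$ is injective, or that $H\neq0$ and $g$ is radial (Theorem \ref{signal}).
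\end{itemize}

The classical nonexistence theorems of Hazewinkel, Marcus and Sussmann \cite{HMS} and Chaleyat-Maurel and Michel \cite{CM} rest on the Lie algebra generated by the Zakai equation of a given smooth model. Here the model is the unknown worst-case prior, whose drift is in general discontinuous and depends on the filter itself. We keep the control-theoretic idea behind those papers, which is to probe a filter with very fast observation paths, and we apply it just before the horizon, where the worst-case prior can be identified. The exact solution combines a comparison argument of Ikeda and Watanabe \cite{IW} with a time reversal in the spirit of Reich's proof \cite{Reich} of Burke's theorem on queues.

Section 2 states the problem and defines finite-dimensional recursions. Section 3 solves the balanced case. Section 4 contains the nonexistence and classification theorems. Two results from the literature are stated in the Appendix.

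\section{Preliminaries and problem formulation}

Under $\PP$, let $x_t\in\R^n$ and $m_t\in\R^r$ satisfy \eqref{model}, with constant matrices $B,H,Q$ and $Q$ positive definite. The initial state is independent of $(w,v)$, and $(\cF_t)$ is the augmented filtration of $(x_0,w,v)$. We always assume that the law of $x_0$ is \emph{admissible}: it has a density with respect to a possibly degenerate Gaussian law, and this density and its reciprocal have moments of all orders. Constants and Gaussian vectors are admissible. Let $P_0$ be the covariance of that Gaussian law and let $P_t$ solve the Riccati equation in \eqref{KB}. Then $P_t$ is positive definite for $t>0$. The constant $C$ may change from line to line.

\subsection{Prior set and $g$-expectation}

Let $g:\R^n\times\R^r\to\R$ be convex and Lipschitz with $g(0)=0$, and let $g^*\ge0$ be its convex conjugate. Let $\Theta$ be the set of progressively measurable processes $\theta=(\theta_1,\theta_2)$ with values in the closure of the bounded set $\{g^*<\infty\}$. The prior $\PP^\theta$ is the Girsanov transform of $\PP$ under which
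\[
dx_t=(Bx_t+\theta_{1,t})dt+dw^\theta_t,\qquad dm_t=(Hx_t+\theta_{2,t})dt+dv^\theta_t ,
\]
and $(x_0,w^\theta,v^\theta)$ has the original law of $(x_0,w,v)$. (The sign of $\theta$ is opposite to that in \cite{JKSZ}.) The variable $\sup_{t\le T}|x_t|$ has sub-Gaussian tails, uniformly over the priors.

For a square integrable $\cF_T$-measurable $X$, let $(Y,Z)$ solve
\begin{equation}\label{bsde}
-dY_t=g(Z_t)dt-Z_{1,t}\cdot dw_t-Z_{2,t}\cdot dv_t,\qquad Y_T=X .
\end{equation}
Taking expectations under $\PP^\theta$ gives
\begin{equation}\label{gap}
E^\theta\Big[X-\int_0^Tg^*(\theta_t)dt\Big]=E[Y_0]-E^\theta\int_0^T\big(g(Z_t)+g^*(\theta_t)-\theta_t\cdot Z_t\big)dt .
\end{equation}
We write $\Eg(X)$ for the supremum of the left side over $\Theta$. By \eqref{gap}, it is attained exactly when $\theta_t\in\partial g(Z_t)$, $dt\otimes d\PP$-a.e.

\subsection{Problem formulation}

Fix $\epsilon_0\in(0,1)$ and a horizon $T>0$. Following \cite{JKSZ}, put
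\begin{equation}\label{problem}
V_T=\inf\big\{\Eg(|x_T-\zeta|^2):\ \zeta\in L^{2+\epsilon_0}(\cZ_T,\PP;\R^n)\big\}.
\end{equation}
A minimizer $\hat x_T$ is called the MMSE. Let $\theta^*$ be a worst-case prior for this horizon (Theorem \ref{A1}), with measure $\PP^*$, expectation $E^*$ and Brownian motions $w^*,v^*$.

\begin{lemma}\label{saddle}
The MMSE is unique and equals $E^*[x_T|\cZ_T]$. If $Z$ solves \eqref{bsde} with $X=|x_T-\hat x_T|^2$, then $\theta^*_t\in\partial g(Z_t)$ a.e.
\end{lemma}

\begin{proof}
Put $\zeta^*=E^*[x_T|\cZ_T]$. By Theorem \ref{A1}, $\Eg(|x_T-\zeta|^2)\ge V_T+E^*|\zeta-\zeta^*|^2$. Hence every minimizing sequence tends to $\zeta^*$ in probability, and $\zeta^*$ is optimal by Fatou's lemma. Then $\theta^*$ attains $\Eg(|x_T-\zeta^*|^2)=V_T$, and \eqref{gap} applies.
\end{proof}

\begin{definition}\label{rec}
A recursion of dimension $d$ is an equation
\[
d\xi_t=A(\xi_t)dt+\beta(\xi_t)dm_t
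\]
on $[0,T]\times\R^{d-1}$, with constant $\xi_0$ and first coordinate equal to $t$, together with an output $F(\xi_t)\in\R^n$. We require that $A,\beta,F$ be locally Lipschitz, that $A,\beta$ be uniformly Lipschitz in the last $d-1$ variables, and that $\nabla F$ have polynomial growth.

The recursion is piecewise smooth at time $t$ if, in addition, $\nabla F$ is locally Lipschitz and $\xi_t$ lies a.s.\ in a relatively open set on which $A,\beta,F$ are $C^\infty$.
\end{definition}

Thus the coefficients may depend on time and on the horizon. Piecewise smoothness allows saturations and dead zones in $A$ and $\beta$, provided that $\xi_t$ a.s.\ avoids the switching surfaces.

\section{Kalman-Bucy filtering under balanced uncertainty}

The \emph{scalar model} is the case
\[
n=r=1,\qquad H>0,\qquad g(z)=\mu_1|z_1|+\mu_2|z_2|,\qquad \mu_i\ge0,\quad \mu_1+\mu_2>0 .
\]
Here $\Eg$ is the supremum of $E^\theta$ over $|\theta_i|\le\mu_i$. Put
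\[
a=\sqrt{B^2+QH^2},\qquad P=\frac{a+B}{H^2},\qquad K=PH,\qquad b=\frac{\mu_2}{H}.
\]
Then $P$ is the positive equilibrium of the Riccati equation, and
\begin{equation}\label{alg}
KH-B=a,\qquad Q/P+B=a,\qquad Q+K^2=2aP .
\end{equation}
Let $q$ be the probability density proportional to $\exp\{-(|y|-b)^2/2P\}$. It is admissible with $P_0=P$. Put $u(y)=y-b\sgn y$, so that $Pq'=-uq$.

For the rest of this section we assume \eqref{balance}. Then $\mu_1=-Bb$ and $\mu_1+K\mu_2=ab$. For a constant $\bar x_0$, define
\begin{equation}\label{steady}
d\bar x_t=B\bar x_t\,dt+K\,dI_t,\qquad I_t=m_t-\int_0^tH\bar x_s\,ds,\qquad e_t=x_t-\bar x_t .
\end{equation}
The process $I$ generates $(\cZ_t)$. Let $\PP^\circ$ be the prior given by
\begin{equation}\label{bang}
\theta^\circ_t=(\mu_1\sgn e_t,\,-\mu_2\sgn e_t).
\end{equation}

\begin{lemma}\label{compare}
We have $\Eg(e_T^2)=E^\circ[e_T^2]$. Under $\PP^\circ$, $|e|$ is a diffusion on $[0,\infty)$ with drift $a(b-y)$ and variance $2aP$, reflected at $0$.
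\end{lemma}

\begin{proof}
We argue as in \cite{IW}. Under $\PP^\theta$, Tanaka's formula and \eqref{alg} give
\[
d|e_t|=\big(-a|e_t|+(\theta_{1,t}-K\theta_{2,t})\sgn e_t\big)dt+\sqrt{2aP}\,dM_t+dL_t,
\]
where $M$ is a standard Brownian motion and $L$ increases only when $e=0$. Let $y$ solve the reflected equation $dy=a(b-y)dt+\sqrt{2aP}\,dM+dL'$ with $y_0=|e_0|$. Since $|\theta_1-K\theta_2|\le ab$, the difference $|e|-y$ is nonincreasing while it is positive. Hence $|e|\le y$, with equality for $\theta=\theta^\circ$. The law of $y$ does not depend on $\theta$.
\end{proof}

The next lemma shows that the observer cannot detect the prior $\PP^\circ$.

\begin{lemma}\label{reverse}
Suppose that $e_0$ has density $q$. Under $\PP^\circ$, $I$ is a standard Brownian motion in its own filtration, and $e_T$ has density $q$ and is independent of $\cZ_T$. Moreover, for some $\gamma>0$, the law of $(e_T,e_0,I|_{[0,T]})$ is within $C\ee^{-\gamma T}$ in total variation of $q\otimes\mathrm{Law}(e_0,I|_{[0,T]})$.
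\end{lemma}

\begin{proof}
Put $W_t=w_t+\int_0^tBe_sds$, so that $e=e_0+W-KI$. By \eqref{balance}, under $\PP^\circ$,
\[
dW_t=Bu(e_t)dt+dw^\circ_t,\qquad dI_t=Hu(e_t)dt+dv_t^\circ .
\]
Let $\mathbb Q$ be the $\sigma$-finite product measure under which $e_0$ has Lebesgue measure and $W,I$ are Brownian motions with variances $Q$ and $1$. By Girsanov's theorem, the $\PP^\circ$-law of $(e_0,W,I)$ has the $\mathbb Q$-density
\[
\mathcal L=q(e_0)\exp\Big\{H\int_0^Tu(e)dI+\frac BQ\int_0^Tu(e)dW-\frac{a^2}{2Q}\int_0^Tu(e)^2dt\Big\}.
\]
Put $\tilde W_s=W_{T-s}-W_T$ and $\tilde e_s=e_{T-s}=e_T+\tilde W_s+K(I_T-I_{T-s})$. Under $\mathbb Q$, the triple $(e_T,\tilde W,I)$ has the same product law as $(e_0,W,I)$. For smooth $f$, the difference between the backward and forward It\^o integrals is
\[
-\int_0^Tf'(\tilde e)d\tilde W-\int_0^Tf'(e)dW=Q\int_0^Tf''(e)dt .
\]
It\^o's formula can therefore be written without second derivatives:
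\[
f(e_T)-f(e_0)=\int_0^Tf'(e)(dW-K\,dI)-\frac{aP}{Q}\Big(\int_0^Tf'(\tilde e)d\tilde W+\int_0^Tf'(e)dW\Big).
\]
Approximating $\sgn$ boundedly and pointwise, we extend this identity to $f=-\log q$, for which $f'=u/P$. Substitute the result in $\mathcal L$. The $dI$ terms cancel because $K=PH$, and the $dW$ terms cancel because $Q/P+B=a$. We obtain
\[
\mathcal L=q(e_T)\exp\Big\{-\frac aQ\int_0^Tu(\tilde e)d\tilde W-\frac{a^2}{2Q}\int_0^Tu(\tilde e)^2ds\Big\}.
\]
For fixed $(e_T,I)$, the exponential is a Girsanov density in $\tilde W$ with a drift of linear growth, so it has mean one. This proves the first assertion. It also shows that, given $(e_T,I)$, the process $\tilde W$ is a Brownian motion with drift $-au(\tilde e)$.

Given $I$, take two independent copies of the Markov process $\tilde e$, each started from $q$. The path $I$ cancels in their difference. Until they meet, their distance $y$ has variance $2Q$ and drift at most $a(2b-y)$. By comparison with an Ornstein-Uhlenbeck process, they meet before time $T$ with probability at least $1-C\ee^{-\gamma T}$. Let the first copy follow the second after the meeting. Its starting value $e_T$ is independent of $I$ and of the second copy, and the last assertion follows.
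\end{proof}

\begin{theorem}[Exact solution]\label{exact}
Consider the scalar model with $H\mu_1+B\mu_2=0$, and put
\[
V_\infty=P+b^2+2bP\,q(0).
\]
(i) If $x_0-\bar x_0$ has density $q$, then for every $T$ the MMSE is the filter $\bar x_T$ of \eqref{steady}, the prior \eqref{bang} is a worst-case prior, and $V_T=V_\infty$.

\noindent(ii) For every admissible initial law there are $C,\gamma>0$ such that, for all $T$,
\[
V_\infty-C\ee^{-\gamma T}\le V_T\le\Eg(|x_T-\bar x_T|^2)\le V_\infty+C\ee^{-\gamma T}.
\]
\end{theorem}

\begin{proof}
(i) Since $q$ is even, Lemma \ref{reverse} gives $E^\circ[x_T|\cZ_T]=\bar x_T$. By Lemma \ref{compare}, for every $\zeta$,
\[
\Eg(|x_T-\zeta|^2)\ge E^\circ|x_T-\zeta|^2\ge E^\circ e_T^2=\Eg(e_T^2).
\]
Integration by parts gives $\int yuq=P$ and $\int \sgn(y)uq=2Pq(0)$. Hence $\int y^2q=V_\infty$.

(ii) Two solutions of the reflected equation with the same noise approach each other at rate $\ee^{-at}$. So $|E^\circ e_T^2-V_\infty|\le C\ee^{-aT}$, which proves the upper bound. Let
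\[
h_T(y)=E^\circ\big[\,(E^\circ[e_T|e_0,\cZ_T])^2\,\big|\,e_0=y\big]\le C(1+y^2).
\]
In the stationary case, $\int h_Tq$ is the expectation of $e_T\,E^\circ[e_T|e_0,\cZ_T]$. This function of $(e_T,e_0,I)$ has mean zero under the product law of Lemma \ref{reverse}, and bounded second moments under both laws. Hence $\int h_Tq$ decays exponentially. By interpolation, so does every $L^p(q)$ norm of $h_T$ with $p<\infty$.

For a general initial law, reveal $\cF_1$ to the observer. The Markov property gives $V_T\ge E^\circ e_T^2-E^\circ h_{T-1}(e_1)$ for $T>1$. The law of $e_1$ has a density with all moments relative to a nondegenerate Gaussian law. It therefore has a density in $L^p(q)$ for some $p>1$, and H\"older's inequality finishes the proof.
\end{proof}

\begin{remark}
Condition \eqref{balance} holds for every $\mu$ if $\mu_1=\mu_2=\mu$ and $B=-H$. It also holds for a Brownian signal with uncertainty only in the observation, which is a case of \cite{JKS2}. In (i), $\theta^\circ_t$ is independent of $\cZ_t$. This is the opposite of the situation assumed in \cite[Corollaries 3.7 and 3.8]{JKSZ}, where $\theta^*$ is adapted to the observations.
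\end{remark}

\section{Finite-dimensional filters under $g$-expectation}

Let $\pi_t$ be the $\PP^*$-conditional law of $x_t$ given $\cZ_t$, and write $\pi=\pi_T$. For $k\in\R^n$, let $\pi^k$ be the probability measure proportional to $\ee^{k\cdot x}\pi(dx)$.

\subsection{The worst-case prior near the horizon}

\begin{lemma}\label{tails}
Almost surely, $\pi$ has a Lebesgue density whose reciprocal is locally integrable. Moreover, for all $u\in\R^n$ and $\eta>0$ there is $\gamma>0$ such that, for large $s$,
\[
\int_{|x-sP_Tu|>\eta s}(1+|x|)\,\pi^{su}(dx)\le\ee^{-\gamma s^2}.
\]
\end{lemma}

\begin{proof}
Let $\mathbb G$ be the model with $\theta=0$ and with the Gaussian initial law from the definition of admissibility. Under $\mathbb G$, the conditional law $\mathcal N$ of $x_T$ is Gaussian with covariance $P_T$. The density $L=d\PP^*/d\mathbb G$ and its reciprocal have all moments, and
\[
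\frac{d\pi}{d\mathcal N}(x_T)=\frac{E_{\mathbb G}[L|x_T,\cZ_T]}{E_{\mathbb G}[L|\cZ_T]}.
\]
By Jensen's inequality, $d\pi/d\mathcal N$ and its reciprocal a.s.\ belong to every $L^p(\mathcal N)$. This gives the first claim. By H\"older's inequality, for $f\ge0$ and $p>1$,
\[
C_p^{-1}\mathcal N(f^{1/p})^p\le\pi(f)\le C_p\,\mathcal N(f^p)^{1/p}.
\]
For $p$ near $1$, the integral in the statement is therefore at most
\[
\exp\{\tfrac12(p-p^{-1})s^2\,u\cdot P_Tu-\gamma's^2+O(s)\},
\]
with $\gamma'>0$ independent of $p$. Take $p$ close enough to $1$.
\end{proof}

In the next two lemmas we assume that $\hat x_T=F(\xi_T)$ for some recursion. From now on $e_s=x_s-F(\xi_s)$. In the scalar model, $\kappa=\nabla F\cdot\beta$ denotes the gain of the recursion.

\begin{lemma}\label{grad}
Let $Z$ be as in Lemma \ref{saddle} and put $\tau=T-s$. For each $M$ there is $C$ such that, a.e.\ on $\{|x_s|+|\xi_s|<M\}$,
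\begin{equation}\label{g1}
|Z_{1,s}-2e_s|\le C\sqrt\tau .
\end{equation}
In the scalar model with $\nabla F$ locally Lipschitz, we also have there
\begin{equation}\label{g2}
|Z_s-2e_s(1,-\kappa(\xi_s))|\le C(|e_s|\sqrt\tau+\tau).
\end{equation}
For a given recursion, the same $C$ works for all smaller horizons.
\end{lemma}

\begin{proof}
The bounds below are uniform under mollification and truncation of the coefficients, and $Z$ is $L^2$-stable under these approximations. So we may assume that Theorem \ref{A2} applies. It gives
\[
Z_s=2E^\theta[(D_se_T)\tr e_T\,|\,\cF_s]
\]
for a drift $\theta$ bounded by the Lipschitz constant of $g$.

We have $D^w_sx_t=\ee^{B(t-s)}$ and $D_s^vx_t=0$. The process $D_s\xi_t$, $t\ge s$, solves a linear equation whose diffusion coefficients are bounded and whose drift coefficient is bounded by $C(1+|x_t|)$. For $D^v$ the initial value is $\beta(\xi_s)$. For $D^w$ the initial value is zero, and there is a forcing term $\beta(\xi_t)H\ee^{B(t-s)}dt$. On the given event, $\sup_{[s,T]}|x|$ has bounded conditional exponential moments of every order. Hence, in every conditional $L^p$,
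\[
D_s^w\xi_T=O(\tau),\qquad D^v_s\xi_T=\beta(\xi_s)+O(\sqrt\tau),\qquad |\xi_T-\xi_s|+|e_T-e_s|=O(\sqrt\tau).
\]
This proves \eqref{g1}. If $\nabla F$ is locally Lipschitz, then $D_se_T=(1,-\kappa(\xi_s))+O(\sqrt\tau)$, and Taylor's formula gives $E^\theta[e_T-e_s|\cF_s]=O(\tau)$. This proves \eqref{g2}.
\end{proof}

For $\lambda\in\R^r$, let $\Phi_\lambda$ be the time-one flow of the vector field $\beta(\cdot)\lambda$. It is the response of the recursion to a very fast increment $\lambda$ of the observation. Put $c(\lambda)=F(\Phi_\lambda\xi_T)$.

\begin{lemma}\label{jump}
Almost surely, the following hold for all $\lambda$.

(i) $\Phi_\lambda\xi_T$ belongs to the support of the law of $\xi_T$.

(ii) If $g$ does not depend on $z_2$, then $c(\lambda)$ is the mean of $\pi^{H\tr\lambda}$.

(iii) In the scalar model, $\pi^{H\lambda}((x-c(\lambda))^\pm)\le\ee^{2\mu_2|\lambda|}\,\pi^{H\lambda}((x-c(\lambda))^\mp)$.

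(iv) In the scalar model with $\nabla F$ locally Lipschitz, if $c'$ has no zero on the closed interval between $0$ and $\lambda$, then
\[
\int(x-c(\lambda))\exp\Big\{\lambda Hx-\mu_2\int_0^\lambda\sgn\big[c'(t)(x-c(t))\big]dt\Big\}\pi(dx)=0 .
\]
\end{lemma}

\begin{proof}
By continuity it is enough to fix $\lambda$. Let $\PP^\delta\sim\PP^*$ be the measure that gives $v^*$ the drift $\lambda/\delta$ on $[T-\delta,T]$. Let $\Xi\ge0$ be bounded and $\cZ_{t_0}$-measurable with $t_0<T$, and let $\chi\ge0$ be continuous with compact support. Multiply the identity $E^*[e_T|\cZ_T]=0$ by the observable variable
\[
\Xi\,\chi(\xi_T)\exp\{\lambda\cdot(m_T-m_{T-\delta})/\delta-|\lambda|^2/2\delta\}
\]
and take expectations. The result is
\begin{equation}\label{tilt}
E^\delta\Big[\Xi\,\chi(\xi_T)\,e_T\exp\Big\{\frac1\delta\int_{T-\delta}^T\lambda\cdot(Hx_s+\theta^*_{2,s})ds\Big\}\Big]=0 .
\end{equation}

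The measures $\PP^\delta$ and $\PP^*$ agree on $\cF_{T-\delta}$, and $w^*$ is a Brownian motion under both. So $\sup|x|$ has exponential moments bounded uniformly in $\delta$. By Gronwall's inequality,
\[
\sup_{0\le t\le1}\big(|x_{T-\delta+t\delta}-x_{T-\delta}|+|\xi_{T-\delta+t\delta}-\Phi_{t\lambda}\xi_{T-\delta}|\big)\to0
\]
in $\PP^\delta$-probability as $\delta\to0$. Thus the $\PP^\delta$-law of $(\Xi,x_T,\xi_T)$ converges to the $\PP^*$-law of $(\Xi,x_T,\Phi_\lambda\xi_T)$. This gives (i).

Now let $\delta\to0$ in \eqref{tilt}, and recall that $\Xi$, $t_0$ and $\chi$ are arbitrary. If $\theta_2^*=0$ we obtain (ii). The bound $|\theta_2^*|\le\mu_2$ gives (iii). For (iv), note that $c'(t)=\kappa(\Phi_t\xi_T)$, and take $\chi$ supported in the open set of $\xi$ such that $\kappa(\Phi_{-t\lambda}\xi)\ne0$ for $0\le t\le1$. Along such an orbit, $c'(x-c)$ has at most one zero. Away from this zero, Lemma \ref{saddle} and \eqref{g2} give $\theta^*_{2,s}=-\mu_2\sgn(\kappa(\xi_s)e_s)$ for small $\delta$. This identifies the limit of the exponent.
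\end{proof}

\subsection{Uncertainty in the signal}

\begin{assumption}\label{ass}
The generator $g=g(z_1)$ does not depend on $z_2$ and is not linear. Either $H$ is injective, or $H\ne0$ and $g$ is a function of the Euclidean norm $|z_1|$.
\end{assumption}

Let $\bar\pi^l$ be the mean of $\pi^l$. For $k,l\in\ran H\tr$ define
\begin{align*}
\mathcal H(k,x,\theta)&=k\cdot(Bx+\theta)+\tfrac12k\cdot Qk-\tfrac12|Hx|^2,\\
\Gamma(k,l)&=\int\mathcal H\big(k-l,\,x,\,\nabla g(2(x-\bar\pi^l))\big)\,\pi^k(dx).
\end{align*}
The integral makes sense because $g$ is differentiable a.e.\ and $\pi$ has a density. The rank of a kernel is the supremum of the ranks of its finite submatrices.

\begin{lemma}\label{rank}
Under Assumption \ref{ass}, $\Gamma$ has infinite rank almost surely.
\end{lemma}

\begin{proof}
Let $g_\infty(z)=\lim_{s\to\infty}g(sz)/s$ and $S(z)=g_\infty(z)+g_\infty(-z)$. Since $g$ is not linear, $S\not\equiv0$. We claim that there is $u\in\ran H\tr$ such that $g_\infty$ is differentiable at $\pm P_Tu$ and the numbers $a_\pm=u\cdot\nabla g_\infty(\pm P_Tu)$ differ.

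For radial $g$, any nonzero $u\in\ran H\tr$ will do. If $H$ is injective and the claim fails, then $P_T^{-1}z\cdot\nabla S(z)=0$ for a.e.\ $z$. The Lipschitz function $S$ is then constant along the curves $\exp(-tP_T^{-1})z$. These curves tend to $0$, so $S\equiv0$, a contradiction.

Since $\mathcal H(k-l,x,0)$ is a quadratic polynomial in $l$, the kernel $\Gamma$ differs by a kernel of finite rank from
\[
\Gamma_1(k,l)=(k-l)\cdot\int\nabla g(2(x-\bar\pi^l))\,\pi^k(dx).
\]
Take $k=siu$ and $l=sju$ with positive integers $i,j$, and let $s\to\infty$. By Lemma \ref{tails}, $(x-\bar\pi^l)/s\to(i-j)P_Tu$ in $\pi^k$-probability. The convex functions $g(s\,\cdot)/s$ converge to $g_\infty$. Hence their gradients converge along any sequence that tends to a point of differentiability of $g_\infty$. Therefore
\[
s^{-1}\Gamma_1(siu,sju)\to\tfrac12(a_+-a_-)|i-j|+\tfrac12(a_++a_-)(i-j).
\]
The matrix $(|i-j|)_{i,j\le N}$ is invertible for $N\ge2$, and the matrix $(i-j)$ has rank two. The lemma follows because rank is lower semicontinuous.
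\end{proof}

\begin{theorem}[Nonexistence theorem]\label{signal}
Suppose that Assumption \ref{ass} holds. For every $T>0$ and every admissible initial law, there is no recursion of finite dimension with $F(\xi_T)=\hat x_T$.
\end{theorem}

\begin{proof}
Suppose there is one, of dimension $d$. Put $\psi_t(k)=\log\pi_t(\ee^{k\cdot x})$. By Lemma \ref{jump}(ii),
\begin{equation}\label{read}
\psi_T(H\tr\lambda)=\int_0^1H\tr\lambda\cdot F(\Phi_{t\lambda}\xi_T)\,dt ,
\end{equation}
which is a locally Lipschitz function of $\xi_T$. We shall move $d+1$ of these quantities independently by changing the end of the observation path.

\emph{Step 1: a base path.} Let $\delta\to0$ along a fixed sequence, and put $s_0=T-\delta$. The law of $m$ is equivalent to Wiener measure. By martingale convergence and Fubini's theorem, we can fix an observation path with these properties:
\begin{itemize}
\item the conclusions of Lemmas \ref{tails}, \ref{jump} and \ref{rank} hold for it;
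\item along it, $\psi_{s_0}\to\psi_T$ pointwise;
\item for each $\delta$, the almost sure statements used below hold for Wiener-almost every continuation of its restriction to $[0,s_0]$.
\end{itemize}
From now on $\pi$ and $\Gamma$ refer to this path, and $\xi^\circ$ is its terminal state. Let $N=d+1$. Choose $k_i\in\ran H\tr$ and $l_j=H\tr\lambda_j$, $1\le i,j\le N$, such that the matrix
\[
M_{ij}=\Gamma(k_i,l_j)-\Gamma(0,l_j)-\Gamma(k_i,0)+\Gamma(0,0)
\]
is invertible. Put $\lambda_0=0$ and $l_0=0$.

\emph{Step 2: continuations.} Fix $t\in[0,1/N]^N$ and put $t_0=1-\sum_{j\ge1} t_j$. We continue the observation after $s_0$ as a Brownian motion with an adapted, piecewise constant drift. A \emph{push} by $\lambda$ is a period of length $h=\delta^4$ with drift $\lambda/h$, and a \emph{pause} is a period without drift. For $j=0,\dots,N$ in turn, push by $\lambda_j$, pause for a time $t_j(\delta-3(N+1)h)$, push by $-\Delta$, where $\Delta$ is the increment of $m$ during that pause, and push by $-\lambda_j$. The resulting law is absolutely continuous with respect to Wiener measure.

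The following estimates hold in probability, uniformly in $t$ and $\delta$. A push acts on $\xi$ as $\Phi_\lambda$, up to an error $O(\delta^2)$. A pause adds $\beta(\xi)\Delta+O(\delta)$ to $\xi$, where $\Delta=O(\sqrt\delta)$. The next push removes $\beta(\xi)\Delta$, up to $O(\delta)$. Finally, $\Phi_{-\lambda_j}$ is the inverse of $\Phi_{\lambda_j}$ and is locally Lipschitz.

Write $y_s=H\tr(m_s-m_{s_0})$. It follows that, for a constant $C$ independent of $t$ and $\delta$, with probability at least $1/2$,
\begin{equation}\label{good}
\begin{gathered}
|\xi_T-\xi_{s_0}|\le C\delta,\qquad|y_T|\le C\delta^2,\qquad\sup_{[s_0,T]}|y|\le C,\\
|y_s-l_j|+|\xi_s-\Phi_{\lambda_j}\xi_{s_0}|\le C\sqrt\delta\quad\text{during pause }j .
\end{gathered}
\end{equation}
For each $t$ and $\delta$, fix a non-exceptional continuation that satisfies \eqref{good}.

\emph{Step 3: the change of the conditional law.} We use Clark's pathwise transformation \cite{Clark}. Let
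\[
L_s=\exp\Big\{\int_{s_0}^sHx\cdot dm-\frac12\int_{s_0}^s|Hx|^2\Big\},\qquad d\PP^0=L_T^{-1}d\PP^* .
\]
Under $\PP^0$, the increments of $m$ and $w^*$ after $s_0$ are independent Brownian motions, independent of $\cF_{s_0}$. Put
\[
X_s(k)=L_s\ee^{(k-y_s)\cdot x_s}=\exp\Big\{k\cdot x_s-\int_{s_0}^sy\cdot dx-\frac12\int_{s_0}^s|Hx|^2\Big\}
\]
and $R(k)=E^0[X_T(k)|\cZ_T]$. The martingale part of $X(k)$ is an integral against $w^*$, which vanishes on conditioning on $\cZ_T$. So It\^o's formula and Bayes' formula give
\begin{gather}
R(k)=\ee^{\psi_{s_0}(k)}+\int_{s_0}^TE^0\big[X_s(k)\,\mathcal H(k-y_s,x_s,\theta^*_{1,s})\,\big|\,\cZ_T\big]ds,\label{zakai}\\
\psi_T(k)=\log R(k+y_T)-\log R(y_T).\label{bayes}
\end{gather}

Given $\cZ_T$, the variable $x_{s_0}$ has law $\pi_{s_0}$ under $\PP^0$, and $w^*-w^*_{s_0}$ is an independent Brownian motion. The drift $\theta_1^*$ is bounded. Hence, along the chosen continuations, $X_s(k)$ and $x_s$ have bounded conditional moments of all orders, locally uniformly in $k$. Also $x_s-x_{s_0}$ and $X_s(k)-\ee^{k\cdot x_{s_0}}$ tend to $0$ in conditional probability, uniformly in $s$.

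During pause $j$ we have $F(\xi_s)\to F(\Phi_{\lambda_j}\xi^\circ)=\bar\pi^{l_j}$. By \eqref{g1}, the conditional law of $(x_s,Z_{1,s})$ then tends to the law of $(x,2(x-\bar\pi^{l_j}))$ under $\pi$. Recall that $\theta_1^*\in\partial g(Z_1)$, and that $g$ is differentiable a.e.\ under the limit law. So during pause $j$ the integrand of \eqref{zakai} tends to $\pi(\ee^{k\cdot x})\Gamma(k,l_j)$. The pushes contribute $O(\delta^4)$. By \eqref{bayes},
\begin{equation}\label{expand}
\psi_T(k_i)=\psi_{s_0}(k_i)+\delta\big(\Gamma(k_i,0)-\Gamma(0,0)\big)+\delta(Mt)_i+o(\delta).
\end{equation}

\emph{Step 4: counting.} Let $t$ run through a uniform grid of $J^N$ points in $[0,1/N]^N$, and take $\delta$ small. By \eqref{read} and \eqref{expand}, the corresponding states $\xi_T$ are at mutual distances at least $\delta/(CJ)$, with $C$ independent of $J$. By \eqref{good} they lie in one ball of radius $C\delta$ in $\R^d$. Hence $J^{d+1}\le CJ^d$ for all $J$, which is impossible.
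\end{proof}

\subsection{Uncertainty in the signal and the observation}

We return to the scalar model. Up to Proposition \ref{gain} we assume that $\mu_2>0$ and that $\hat x_T=F(\xi_T)$ for a recursion that is piecewise smooth at $T$. Let $U$ be the relatively open set on which $A,\beta,F$ are smooth and $\kappa\ne0$. Let $p$ be the conditional density of $e_T$ given $\cZ_T$. We compute the jump $[p']=p'(0+)-p'(0-)$ in two ways.

\begin{lemma}\label{static}
For each compact $\mathcal C\subset U$ there are $\eta,C>0$ such that, a.s.\ on $\{\xi_T\in\mathcal C\}$, the following hold. The density $p$ is positive and continuous on $[-\eta,\eta]$, it is $C^1$ on $[-\eta,0]$ and on $[0,\eta]$, it satisfies $|p|+|p'|\le C\pi(\ee^{C|x|})$ there, and
\[
[p']=\frac{2\mu_2}{|\kappa(\xi_T)|}\,p(0).
\]
\end{lemma}

\begin{proof}
Choose $\lambda_0>0$ such that $\Phi_\lambda\mathcal C\subset U$ for $|\lambda|\le\lambda_0$. On this interval $c$ is smooth and $c'\ne0$. Let $\Lambda(x)$ be the point of $[-\lambda_0,\lambda_0]$ at which $c$ is closest to $x$, and put
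\[
\tilde p(x)=p(x-c(0))\,\ee^{-\mu_2|\Lambda(x)|},\qquad f(x,\lambda)=(x-c(\lambda))\,\ee^{\lambda Hx+\mu_2|\lambda-\Lambda(x)|}.
\]
Lemma \ref{jump}(iv) says that $\int f(x,\lambda)\tilde p(x)dx=0$ for $|\lambda|<\lambda_0$.

The function $f(x,\cdot)$ is $C^1$ on this interval, and it is smooth on both sides of $\Lambda(x)$. At $\lambda=\Lambda(x)$ its second derivative jumps by $-4\mu_2c'(\lambda)\ee^{\lambda Hc(\lambda)}$. Differentiating three times in the sense of distributions, we get
\[
4\mu_2\,c'(\lambda)|c'(\lambda)|\,\ee^{\lambda Hc(\lambda)}\,\tilde p(c(\lambda))=\int\partial_\lambda^3f(x,\lambda)\,\tilde p(x)dx ,
\]
where the derivative on the right is the pointwise one. The right side is continuous and bounded by $C\pi(\ee^{C|x|})$. Its derivative is $\int\partial^4_\lambda f\,\tilde p\,dx$ plus a smooth multiple of $\tilde p(c(\lambda))$, so it has the same two properties. Thus $\tilde p$ is $C^1$ near $c(0)$, with the stated bound.

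The one-sided derivatives of $|\Lambda|$ at $c(0)$ are $\pm1/|\kappa(\xi_T)|$, which gives the formula for $[p']$. Finally, a Lipschitz function with a locally integrable reciprocal has no zero, so $p>0$ by Lemma \ref{tails}.
\end{proof}

\begin{lemma}\label{dynamic}
For every $\varphi\in C_c^\infty(U)$,
\[
E^*\big[\varphi(\xi_T)[p']\big]=E^*\Big[\varphi(\xi_T)\,p(0)\,\frac{4(\mu_1+\mu_2|\kappa(\xi_T)|)}{Q+\kappa(\xi_T)^2}\Big].
\]
\end{lemma}

\begin{proof}
Put $\Sigma=Q+\kappa^2$, and define a Radon measure on $U$ by $\sigma(d\xi)=E^*[p(0);\xi_T\in d\xi]$. Let $G(\rho,y)$ be the centred Gaussian density of variance $\rho$, and let $G_j=\partial_y^jG$.

\emph{Step 1: the law of $e_s$ near $0$.} For compact $\mathcal C\subset U$ we have
\begin{equation}\label{small}
\PP^*(\xi_s\in\mathcal C,\ |e_s|\le\eta)\le C\eta\qquad\text{whenever }\eta\ge\sqrt{T-s}.
\end{equation}
Indeed, let $\mathcal C'\subset U$ be a compact neighbourhood of $\mathcal C$ and let $\eta$ be small. On the event in \eqref{small}, the event $\{\xi_T\in\mathcal C',\,|e_T|\le C\eta\}$ has $\cF_s$-conditional probability at least $1/2$. The latter event has probability $O(\eta)$ by Lemma \ref{static}.

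Fix $t\ge0$ and put $s=T-\epsilon^2t$. We claim that, as $\epsilon\to0$,
\begin{equation}\label{vague}
\epsilon^{-1}\,\mathrm{Law}(\xi_s,e_s/\epsilon)\to\sigma\otimes dy\qquad\text{vaguely on }U\times\R .
\end{equation}
For $t=0$ this follows from Lemma \ref{static}. For $t>0$, \eqref{small} gives subsequential limits $\nu$ whose mass grows at most linearly in $y$. Let $f$ be continuous with compact support in $\mathcal C\times\R$. On $\{\xi_s\in\mathcal C',|e_s|\le1\}$ we have, uniformly,
\[
E^*[f(\xi_T,e_T/\epsilon)|\cF_s]=\big(f(\xi_s,\cdot)*G(t\Sigma(\xi_s),\cdot)\big)(e_s/\epsilon)+o(1).
\]
By Chebyshev's inequality the left side is also bounded there by $C(1+|e_s|/\epsilon)^{-2}$. The complementary event contributes $O(\epsilon^2)$ to the expectation, because it requires an increment of order one in time $\epsilon^2t$. Using \eqref{small} to pass to the limit, we find that the convolution of $\nu$ in $y$ with $G(t\Sigma(\xi),\cdot)$ is $\sigma\otimes dy$. Convolution with a Gaussian density is injective on tempered distributions. Disintegration in $\xi$ therefore gives $\nu=\sigma\otimes dy$.

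\emph{Step 2: It\^o's formula.} Put $\rho_s=\epsilon^2+(T-s)\Sigma(\xi_s)$ and $S_s=\epsilon\,\varphi(\xi_s)G_2(\rho_s,e_s)$. Then $S_0=O(\epsilon)$, and by Lemma \ref{static},
\[
E^*S_T\to G(1,0)\,E^*\big[\varphi(\xi_T)[p']\big].
\]
We have $d\langle e\rangle=\Sigma\,ds$ and $\partial_\rho G=\frac12G_2$, so the terms $\frac12\epsilon\varphi\Sigma G_4$ cancel in the drift of $S$. Writing $x_s=F(\xi_s)+e_s$, we see that this drift is
\[
\epsilon\big(\varphi\,(\theta_1^*-\kappa\theta_2^*)+f_1\big)G_3+\epsilon(T-s)f_2\,G_5+O\big(\epsilon\rho_s^{-3/2}\ee^{-e_s^2/4\rho_s}\big)1_{\{\xi_s\in\operatorname{supp}\varphi\}} .
\]
Here $f_1,f_2\in C_c(U)$ are evaluated at $\xi_s$, and $G_j$ at $(\rho_s,e_s)$. By \eqref{small}, the last term contributes $O(\epsilon\log(1/\epsilon))$ to $E^*[S_T-S_0]$.

In the other terms substitute $T-s=\epsilon^2t$. By \eqref{small}, the resulting integrand in $t$ is bounded by $C(1+t)^{-3/2}$. By \eqref{g2}, if $\xi_s\in\operatorname{supp}\varphi$ and $T-s$ is small, then
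\[
\theta_{1,s}^*-\kappa\theta_{2,s}^*=(\mu_1+\mu_2|\kappa|)\sgn e_s\qquad\text{when }C(T-s)<|e_s|\le1 .
\]
We may therefore pass to the limit with \eqref{vague}. The terms with $f_1$ and $f_2$ disappear, since $G_3$ and $G_5$ have zero integral in $y$. For the remaining term,
\[
\int_0^\infty\!\!\int\sgn(y)\,G_3(1+t\Sigma,y)\,dy\,dt=2G(1,0)\int_0^\infty(1+t\Sigma)^{-3/2}dt=\frac{4G(1,0)}{\Sigma}.
\]
Comparing with the limit of $E^*S_T$ proves the lemma.
\end{proof}

\begin{proposition}\label{gain}
Let $K_*$ be the positive root of $\mu_2K_*^2+2\mu_1K_*=\mu_2Q$. Then $HP_T=K_*$, and a.s.\ $c(\lambda)=c(0)+K_*\lambda$ for all $\lambda$.
\end{proposition}

\begin{proof}
Since $\varphi$ is arbitrary and $p(0)>0$, Lemmas \ref{static} and \ref{dynamic} give
\[
\frac{2\mu_2}{|\kappa|}=\frac{4(\mu_1+\mu_2|\kappa|)}{Q+\kappa^2}
\]
at $\xi_T$, a.s.\ on $\{\xi_T\in U\}$. This equation means $|\kappa|=K_*$. Hence the continuous function $\kappa$ takes only the values $0,\pm K_*$ on the support of $\xi_T$. By Lemma \ref{jump}(i), it is constant along the orbit of $\xi_T$, so $c(\lambda)=c(0)+\kappa(\xi_T)\lambda$.

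Suppose that $\kappa(\xi_T)\ne HP_T$ and let $\lambda\to\infty$. By Lemma \ref{tails}, one of the two numbers $\pi^{H\lambda}((x-c(\lambda))^\pm)$ grows linearly, while the other is $O(\ee^{-\gamma\lambda^2})$ for some $\gamma>0$. This contradicts Lemma \ref{jump}(iii). So $\kappa(\xi_T)=HP_T>0$, and this value must be $K_*$.
\end{proof}

\begin{theorem}[Classification theorem]\label{classify}
In the scalar model, the following are equivalent for every $T>0$.

(a) Some recursion of finite dimension is piecewise smooth and satisfies $F(\xi_t)=\hat x_t$ at every $t\in(0,T]$.

(b) $H\mu_1+B\mu_2=0$, and $x_0-Ex_0$ has density $q$.

(c) For every $t>0$, the MMSE is the steady-state Kalman-Bucy filter \eqref{steady} started at $Ex_0$.
\end{theorem}

\begin{proof}
Theorem \ref{exact} shows that (b) implies (c), and (c) clearly implies (a). Assume (a). Theorem \ref{signal} gives $\mu_2>0$. By Proposition \ref{gain}, $HP_t=K_*$ for all $t\in(0,T]$. So $P_t$ is the equilibrium $P$, and $K=K_*$. The equilibrium equation reads $K^2-2(B/H)K=Q$. Comparing it with the equation for $K_*$, we obtain \eqref{balance}.

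It remains to identify the law of $e_0=x_0-F(\xi_0)$. Write $E^t$ for the expectation under a worst-case prior for the horizon $t$, and let $qh_t$ be the unconditional density of $e_t$ under this prior. Since $c(\lambda)=c(0)+K\lambda$, the exponential in Lemma \ref{jump}(iv) is proportional to $q(y-K\lambda)/q(y)$, where $y=x-c(0)$. Taking expectations gives
\begin{equation}\label{conv}
\int(y-z)\,q(y-z)\,h_t(y)\,dy=0\qquad\text{for all }z\in\R .
\end{equation}
The function $\Psi(y)=\int_y^\infty sq(s)ds$ is even, positive and bounded by $Cq$. By \eqref{conv}, $h_t*\Psi$ is constant. Hence the integrals of $h_t\ge0$ over unit intervals are bounded.

By \eqref{conv} again, the Fourier transform of $h_t$ is supported on the set $\Omega$ of real zeros of the Fourier transform of $yq(y)$. The latter transform is entire. It is asymptotic to a nonzero multiple of $\omega^{-3}$ as $|\omega|\to\infty$, because $(yq)''$ jumps at $0$. So $\Omega$ is finite, and $h_t$ belongs to the finite-dimensional space $\mathcal T$ of trigonometric polynomials with frequencies in $\Omega$. Letting $t\to0$, we find that $e_0$ has a density $qh$ with $h\in\mathcal T$.

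Let $f\in C_c^\infty(0,\infty)$ be orthogonal to $q\mathcal T$ and satisfy $Ef'(e_0)=0$. Then $E^tf(e_t)=Ef(e_0)=0$. By continuity $\kappa(\xi_0)=K$. Hence
\[
F(\xi_t)=F(\xi_0)+Km_t+\varrho_t,
\]
where $\varrho_t$ is $\cZ_t$-measurable and of order $t$ in every $L^p$. Consider the measure under which $m$ is a Brownian motion independent of $(x_0,w)$. Under it $f'(e_0)\varrho_t$ has mean zero, and the densities of the priors on $\cF_t$ tend to $1$ in $L^2$, uniformly, as $t\to0$. So $E^t[f'(e_0)\varrho_t]=o(t)$, and therefore
\[
E^tf\big(x_t-F(\xi_0)-Km_t\big)=o(t).
\]
Apply It\^o's formula to the left side. By \eqref{g2}, $\theta_1^*-K\theta_2^*\to ab\sgn e_0$ in probability as $t\to0$. Dividing by $at$ and using $Ef'(e_0)=0$, we get
\[
0=\int\big(Pf''-(y-b)f'\big)qh\,dy=\int f\,q\,\big(Ph''-(y-b)h'\big)dy .
\]
This holds for every $f\in C_c^\infty(0,\infty)$ orthogonal to $q\mathcal T$ and to $(qh)'$. On $(0,\infty)$, the function $Ph''-(y-b)h'$ is therefore the sum of an element of $\mathcal T$ and a multiple of $(qh)'/q=h'-(y-b)h/P$. Thus $y(h'-\alpha h)$ is bounded on $(0,\infty)$ for some real $\alpha$. A trigonometric polynomial that tends to zero at infinity vanishes, so $h'=\alpha h$. Since $h$ is bounded on $\R$, it is constant. Hence $e_0$ has density $q$, and $F(\xi_0)=Ex_0$.
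\end{proof}

\begin{corollary}
In the scalar model with constant $x_0$, there is at most one horizon $T>0$ at which the MMSE is the output of a piecewise smooth recursion, even if the recursion may depend on $T$.
\end{corollary}

\begin{proof}
If $\mu_2=0$, apply Theorem \ref{signal}. Otherwise Proposition \ref{gain} requires $HP_T=K_*$, and $P_T$ is strictly increasing when $P_0=0$.
\end{proof}

\begin{remark}
When $\mu_2>0$ the proof uses piecewise smoothness, and we do not know whether Lipschitz coefficients would be enough, as they are in Theorem \ref{signal}. The classification of multidimensional systems with uncertain observations also remains open.
\end{remark}

\section{Appendix}

The two results below are stated in the notation of Section 2.

\begin{theorem}[{Ji, Kong, Sun and Zhang \cite[Theorem 3.5]{JKSZ}}]\label{A1}
For each $T>0$ there is $\theta^*\in\Theta$ such that
\[
V_T=\inf_\zeta E^{\theta^*}\Big[|x_T-\zeta|^2-\int_0^Tg^*(\theta^*_t)dt\Big],
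\]
where $\zeta$ ranges over the same space as in \eqref{problem}.
\end{theorem}

In \cite{JKSZ} the initial state is constant. The proof applies the minimax theorem to the convex, weakly compact set of densities $d\PP^\theta/d\PP$, on which the penalty is convex and lower semicontinuous. These facts do not depend on the initial law.

\begin{theorem}[{El Karoui, Peng and Quenez \cite[Proposition 5.3]{EPQ}}]\label{A2}
Let $g$ be continuously differentiable with bounded gradient. Let $X\in L^4$ have a square integrable Malliavin derivative $D X=(D^wX,D^vX)$. Then the solution of \eqref{bsde} satisfies $Z_s=D_sY_s$, and $(D_sY,D_sZ)$ solves the linearized equation with terminal value $D_sX$. Consequently
\[
Z_s=E^\theta[D_sX\,|\,\cF_s]\quad\text{a.e.},\qquad\text{where }\theta=\nabla g(Z).
\]
\end{theorem}

For a random initial state, this theorem is applied conditionally on $x_0$.

\end{document}
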